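# Causal Bandits on Unknown Graphs: The Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the best intervention can be learned when the causal graph is unknown and there are far more variables than rounds. Each of the $N$ variables has boundedly many parents and some noise. The reward is an arbitrary bounded function of all of them, and we assume neither faithfulness nor a minimum effect size. If the causes of each variable are $\ell_p$-summable, with $0\le p\le1$, we obtain simple regret $T^{-1/2+p/4}$ after $T$ rounds, up to factors polylogarithmic in $N$ and $T$. No better exponent holds for all bounded in-degrees. For the simple regret, not knowing the graph costs only logarithmic factors on shallow graphs and forests, and costs a power of $T$ on deep graphs.

## 1. Introduction

Experimenters often face more possible interventions than they can afford to try. Consider a biologist who wants a cell line to produce more of a protein. In each experiment she can force one gene on or off, then measure the yield and the activity of every gene. She has twenty thousand genes and a few thousand experiments, so most genes must be judged without being touched. The genes regulate one another in ways she does not know, and a gene that predicts the yield need not affect it.

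The manuscript *Casual Bandits*, an early version of Lattimore et al. (2016), treats the case where the variables are known to be independent causes of the reward. It states a simple regret of $\tilde{\mathcal O}(\sqrt{m/T})$, where $m$ is constant if no value is rare. The number of variables enters only through a logarithm. The manuscript closes by asking about learning the structure and then exploiting it. We show that a polylogarithmic dependence on $N$ is possible without the graph, and we find what this costs in $T$.

The answer depends on an index $p\in[0,1]$ that measures how thinly the causes of a variable may be spread among its ancestors. Graphs of bounded depth have $p=0$, however strong their edges.

- The simple regret is $\tilde{\mathcal O}(T^{-1/2+p/4})$. The same single-variable experiments estimate, at this rate, the mean of every joint intervention on a bounded number of variables (Theorem 2).
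- The exponent is optimal for every $p$. At in-degree $d$, our lower bound on it is within $\mathcal O(p/\log d)$ (Theorem 8).
- For $p=0$ the optimal dimension-free cumulative regret is $\tilde\Theta(T^{2/3})$ (Theorems 7 and 10). For $p>0$ our bounds on the cumulative regret do not match.

When the graph is known, Maiti et al. (2021) obtain simple regret $\tilde{\mathcal O}(T^{-1/2})$ on all the models considered here. For unknown graphs, Lu et al. (2021) obtain a polylogarithmic dependence on $N$ for bounded-degree trees and related graphs. Their learner is given the essential graph and the observational distribution, and their main results assume a single reward parent and minimum effect sizes. Konobeev et al. (2023) do without the essential graph but keep the minimum effect sizes.

Other work assumes an additive, generalised linear or linear reward (Malek et al., 2023; Feng et al., 2023; Yan & Tajer, 2024). If variables may be deterministic, a polynomial dependence on $N$ is unavoidable (Shahverdikondori et al., 2025). We know of no published guarantee for unknown graphs and arbitrary rewards that is non-trivial when $T\ll N$.

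## 2. Problem Setup

The variables $X\in\{-1,1\}^N$ are generated along an unknown directed acyclic graph, with no hidden confounders. Given its predecessors, $X_i=j$ with probability
$$\pi_i(j\mid X)=\tfrac12\big(1+j\psi_i(X)\big),$$
where the mechanism $\psi_i$ depends only on the parents $\mathrm{pa}(i)$. We assume $|\mathrm{pa}(i)|\le d$ and $\pi_i\ge q>0$. The number of children is unrestricted. The reward $Y\in[0,1]$ is drawn last, from an arbitrary unknown distribution that may depend on all of $X$.

An intervention $a$ fixes the values of some variables. We write $\mathbb E_a$ for expectation under $a$, $\mathbb E$ for expectation under $do()$, and $\mu_a=\mathbb E_aY$. The intervention $a\setminus i$ is $a$ with $X_i$ left free. The truncated factorisation (Pearl, 2000) gives
$$\mathbb E_a[\,\cdot\,]=\mathbb E[w_a\,\cdot\,],\qquad w_a=\prod_{(i,j)\in a}\frac{\mathbb 1\{X_i=j\}}{\pi_i(j\mid X)}. \tag{1}$$

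In each of $T\ge2$ rounds the learner chooses $do()$ or one action $do(X_i=j)$, and observes $(X,Y)$. Let $\mu^*$ be the largest mean of these $2N+1$ actions. The cumulative and simple regrets are
$$R_T=T\mu^*-\sum_{t=1}^T\mathrm E[Y_t],\qquad r_T=\mu^*-\mathrm E[Y_T].$$

To measure the difficulty of a model, write $\psi_i(x)=\sum_{A\subseteq\mathrm{pa}(i)}c_{i,A}x^A$, where $x^A=\prod_{j\in A}x_j$ and $|c_{i,A}|\le1$. For $p\in[0,1]$, with the convention $0^0=0$, define recursively
$$\Gamma_i=q^{-2}+\sum_{A\subseteq\mathrm{pa}(i)}|c_{i,A}|^p\prod_{j\in A}\Gamma_j. \tag{2}$$
This counts the causes of $X_i$, including indirect and joint causes, each discounted by the $p$th power of its strength. Let $\mathcal M_p(d,q,\Gamma)$ be the class of models with $\Gamma_i\le\Gamma$ for all $i$. The learner knows only the class.

**Remark 1.** The classes grow with $p$ and put no condition on the reward. They include the following models.

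- Any graph of bounded depth, with $p=0$ and constant $\Gamma$.
- Any forest ($d=1$), with every $p>0$ and $\Gamma=(q^{-2}+1)/(1-(1-2q)^p)=\mathcal O(1/p)$.
- Additive mechanisms with $\sum_j|c_{i,\{j\}}|^p\le\alpha<1$, at any depth, with $\Gamma=(q^{-2}+1)/(1-\alpha)$.
- General mechanisms with $\sum_{A\neq\emptyset}|c_{i,A}|^p\Gamma^{|A|}\le1$, at any depth, with $\Gamma=q^{-2}+2$.

## 3. Upper Bounds on the Simple Regret

By (1), observations would suffice if we knew the mechanisms. Learning a mechanism takes interventions on its variable, which we can afford for very few variables.

The main idea is that a wrong mechanism only matters if its error is correlated with $Y$. We find a short list of test functions that detects every such error, and then search backwards for the variables that affect those tests. For these variables we learn the mechanism directly. Every other variable is known to have almost no effect on the tests, and that knowledge rules out its harmful wrong mechanisms.

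Fix $k\ge1$ and $\epsilon\in(0,1/2]$. Constants in this section depend only on $d,q,k$. Let
$$L=\lceil c_0\Gamma\log(N\Gamma/\epsilon)\rceil,$$
and let $\tilde{\mathcal O}$ hide a polynomial in $L$, uniformly in $p$. The constant $c_0$ is chosen last, so that $e^{-L/\Gamma}$ is smaller than each of the quantities of order $(\epsilon/NL)^{\mathcal O(1)}$ below.

A function is *local* if it depends on at most $D=k(2d+1)$ coordinates. A *test* is a product of at most $L$ local $\pm1$-valued functions. There are $e^{\mathcal O(L^2)}$ tests, and each depends on at most $DL$ coordinates.

An *$\eta$-cover* for $\mathbb E$ is a list of pairs $(g,s)$, with $g$ a test and $s\in(0,1]$ a threshold, such that for every local $f$ with $\|f\|_\infty\le1$,
$$|\mathbb E[fg]|\le s\ \text{ for all pairs}\quad\Longrightarrow\quad|\mathbb E[fY]|\le\eta .$$
Its *price* is $\sum s^{p-2}$. Lemma 4 gives covers of price at most $K\eta^{-2}$, where $1\le K=\tilde{\mathcal O}(1)$ is known to the learner.

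A *batch of accuracy $s$* plays one action $\mathcal O(L^2/s^2)$ times. It is *accurate* if the empirical mean of $fg$ is within $s\|f\|_\infty$ of its expectation, for all local $f$ and every $g$ that is a test or $Y$. This holds with probability at least $1-e^{-L}$, by Hoeffding's inequality, a union bound over $g$ and $\pm1$-valued $f$, and convexity in $f$.

The subroutines Mechanism and Ancestors are given in Lemmas 5 and 6. If a required choice is impossible, the algorithm returns arbitrary values.

**Algorithm 1** Cover and Trace

1. Take a batch of $do()$ of accuracy $s_0=(16K\epsilon^{-2})^{-1/(2-p)}$, with empirical mean $\hat{\mathbb E}$.
2. For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge\epsilon$:
   - Choose a $(2\epsilon/\sigma)$-cover for $\hat{\mathbb E}$ of price at most $4K\sigma^2/\epsilon^2$. Halve its thresholds and call the result $\mathcal C_\sigma$.
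   - Let $J_\sigma$ be the union of Ancestors$(v,\sigma s/(2DL))$ over all $(g,s)\in\mathcal C_\sigma$ and all coordinates $v$ of $g$.
   - For each $i\in J_\sigma$ let $\pi_i^\sigma=$ Mechanism$(i,\sigma/4)$.
3. Choose mechanisms $\hat\pi_i\ge q$, each with at most $d$ parents, and define $\hat w_a$ from them as in (1). They need not form an acyclic graph, but for all $i$ and $\sigma$ they must satisfy:
   - (i) if $i\in J_\sigma$, then $\|\hat\pi_i-\pi_i^\sigma\|_\infty\le\sigma/4$;
   - (ii) if $i\notin J_\sigma$, then $|\hat{\mathbb E}[(\hat w_a-\hat w_{a\setminus i})g]|\le2q^{-k}\sigma s$ for all $(g,s)\in\mathcal C_\sigma$ and all $a$ on at most $k$ variables.
4. Return $\hat\mu_a=\hat{\mathbb E}[\hat w_aY]$.

**Theorem 2.** *On $\mathcal M_p(d,q,\Gamma)$, the medians of $\mathcal O(\log(1/\epsilon))$ truncated runs of Algorithm 1 use $\tilde{\mathcal O}(\epsilon^{-4/(2-p)})$ rounds. With probability at least $1-\epsilon$, they estimate $\mu_a$ to within $\mathcal O(\epsilon)$ simultaneously for all interventions $a$ on at most $k$ variables. Taking $k=1$ and playing the best estimate in the final round gives*
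$$r_T\le\big(\Gamma\log(NT)\big)^{\mathcal O(1)}\,T^{-1/2+p/4}.$$

For bounded depth this is the known-graph rate $T^{-1/2}$, up to logarithms. The same holds for every forest, by taking $p=1/\log_2T$. An algorithm that ignores $X$ and treats the actions as unrelated arms has no useful guarantee until $T$ exceeds $N$.

### 3.1 Cheap covers exist

For the analysis only, number the variables in topological order. Define
$$e_i=X_i-\psi_i(X),\qquad h_i=\frac{X_i}{2\pi_i(X_i\mid X)},\qquad e_S=\prod_{i\in S}e_i,\qquad h_S=\prod_{i\in S}h_i.$$
Put $\theta_S(f)=\mathbb E[fh_S]$ and $y_S=\mathbb E[Ye_S]$. The $e_S$ are an unnormalised form of the Bayesian network Fourier basis of Heidari & Khardon (2025).

**Lemma 3.** *Every $f(X)$ equals $\sum_S\theta_S(f)e_S$, with $|\theta_S(f)|\le\|f\|_\infty$. Also $\sum_Sy_S^2\le1$. If $f$ is local and $\|f\|_\infty\le1$, then*
$$\Phi(f):=\sum_Sq^{-2|S|}|\theta_S(f)|^p\le M:=(1+\Gamma)^D.$$

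*Proof.* Given the predecessors of $i$, both $e_i$ and $h_i$ have mean $0$, both $e_ih_i$ and $|h_i|$ have mean $1$, and $e_i^2$ has mean at most $1$. Integrating out the variables from last to first gives $\mathbb E[e_Sh_{S'}]=\mathbb 1\{S=S'\}$ and $\mathbb E|h_S|=1$. So the $2^N$ functions $e_S$ form a basis, and the first claim follows.

If $f_0,f_1$ depend only on predecessors of $i$, then $\mathbb E(f_0+e_if_1)^2\le\mathbb Ef_0^2+\mathbb Ef_1^2$. By induction, $\mathbb E(\sum b_Se_S)^2\le\sum b_S^2$ for any numbers $b_S$. Hence
$$\textstyle\sum y_S^2=\mathbb E\big[Y\sum y_Se_S\big]\le\big(\sum y_S^2\big)^{1/2},$$
which is the second claim.

The functional $\Phi$ is subadditive and $\Phi(cf)=|c|^p\Phi(f)$. We show $\Phi(X^B)\le\prod_{i\in B}\Gamma_i$ by induction on the largest element $v$ of $B$, starting from $\Phi(1)=1$. With $B'=B\setminus\{v\}$,
$$X^B=e_vX^{B'}+\sum_Ac_{v,A}X^{B'\triangle A}.$$
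The expansion of $X^{B'}$ involves only predecessors of $v$, so $\Phi(e_vX^{B'})=q^{-2}\Phi(X^{B'})$. The induction hypothesis and (2) now give $\Phi(X^B)\le\Gamma_v\prod_{i\in B'}\Gamma_i$. Finally, $f$ is a combination of the monomials on $D$ coordinates with coefficients in $[-1,1]$. □

**Lemma 4.** *For every $\eta\in[\epsilon,1]$ there is an $\eta$-cover for $\mathbb E$ of price at most $K\eta^{-2}$, where $K=\mathcal O(ML^2)$.*

*Proof.* We draw a random pair $(g,s)$, and write $\mathbf E$ for expectation over the draw. Choose each $S$ with $|S|\le L$ with probability $y_S^2$, and give the remaining probability to $\emptyset$. Each $2qh_i$ is local with values in $[-1,1]$, so it is the mean of a random local $\pm1$-valued function. Multiplying independent such functions over $i\in S$ gives a random test $g$ with conditional mean $(2q)^{|S|}h_S$.

Let $f$ be local with $\|f\|_\infty\le1$ and $|\mathbb E[fY]|\ge\eta/2$. By Lemma 3, $\mathbb E[fY]=\sum\theta_Sy_S$. The terms with $|S|>L$ contribute at most $4^{-L}M\le\eta/4$, because $|\theta_S|\le|\theta_S|^p$ and $q\le1/2$. Jensen's inequality and then Cauchy–Schwarz give
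$$\mathbf E\,|\mathbb E[fg]|^{2-p}\ \ge\sum_{|S|\le L}y_S^2q^{2|S|}|\theta_S|^{2-p}\ \ge\ \frac1M\Big(\sum_{|S|\le L}|y_S\theta_S|\Big)^2\ge2\lambda,$$
where $\lambda=\eta^2/(32M)$.

Define $s$ by $(2s)^{2-p}=\max(U,\lambda)$, with $U$ independent and uniform on $[0,1]$. By the last display, $|\mathbb E[fg]|\ge2s$ with probability at least $\lambda$. Also $s\ge\lambda/2$ and $\mathbf Es^{p-2}\le4(1+\log(1/\lambda))=\mathcal O(L)$.

The local functions bounded by one have a $(\lambda/4)$-net of size $e^{\mathcal O(L)}$ in the supremum norm. Draw $\mathcal O(L/\lambda)$ independent pairs. By a union bound and Markov's inequality, with positive probability the price is $\mathcal O(L^2/\lambda)$ and every net function with $|\mathbb E[fY]|\ge\eta/2$ has a pair with $|\mathbb E[fg]|\ge2s$. Any local $f$ bounded by one with $|\mathbb E[fY]|>\eta$ is within $\lambda/4$ of such a net function. It therefore has a pair with $|\mathbb E[fg]|\ge2s-\lambda/4>s$. □

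### 3.2 Searching backwards

From now on we analyse an idealised run, in which the empirical distribution of any inaccurate batch is replaced by the true distribution. The real run agrees with it until the first inaccurate batch.

**Lemma 5.** *There is a procedure* Mechanism$(v,s)$ *that uses $\tilde{\mathcal O}(s^{-2})$ rounds and returns a mechanism within $s$ of $\pi_v$ in the supremum norm.*

*Proof.* Let $P$ and $P'$ be the laws under $do()$ and $do(X_v=1)$. Take a batch of each of accuracy $s'=sq^{2d}/4$. Consider events $F$ that fix at most $2d$ coordinates other than $v$. Each has $P'(F)\ge q^{2d}$. If $F$ fixes $\mathrm{pa}(v)$, then (1) gives
$$P(F,X_v=1)=\pi_v(1\mid F)P'(F).$$

Return any $[0,1]$-valued function $f$ of at most $d$ coordinates other than $v$ such that $|\hat P(F,X_v=1)-f(F)\hat P'(F)|\le2s'$ whenever $F$ fixes those coordinates. The true mechanism qualifies. If $F$ fixes both $\mathrm{pa}(v)$ and the coordinates of $f$, then $|f(F)-\pi_v(1\mid F)|\,q^{2d}\le4s'$. □

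Following Dobrushin (1970), let $C_{vj}$ be the largest change in $\pi_v(1\mid x)$ caused by flipping $x_j$, and let $G=\sum_{r\ge0}C^r$. We have $C_{vj}\le\sum_{A\ni j}|c_{v,A}|$. Since every $\Gamma_j\ge2$, we also have $\sum_{j\in A}\Gamma_j\le\prod_{j\in A}\Gamma_j$. Thus (2) implies $1+\sum_jC_{vj}^p\Gamma_j\le\Gamma_v$. Induction using $G=I+CG$ and $C_{vj}\le C_{vj}^p$ gives
$$\sum_uG_{vu}^p\le\Gamma,\qquad\sum_uG_{vu}\le\Gamma. \tag{3}$$

Now generate $X$ under $a$ and under $a\setminus i$ from the same uniform random numbers. The disagreement probabilities satisfy $\Delta_i\le1$ and $\Delta_v\le\sum_jC_{vj}\Delta_j$ for $v\ne i$. So $\Delta_v\le G_{vi}$, and a test $g$ with coordinate set $B$ satisfies
$$|\mathbb E[(w_a-w_{a\setminus i})g]|\le2\sum_{v\in B}G_{vi}. \tag{4}$$

An influential ancestor may act through many edges, each too weak to be worth learning. The next procedure therefore chooses its accuracy at random.

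**Lemma 6.** *For $4\Gamma e^{-L/\Gamma}\le t\le1$ there is a procedure* Ancestors$(v,t)$ *whose output contains every $u$ with $G_{vu}\ge t$, with probability at least $1-Ne^{-L}$. In expectation it uses $\tilde{\mathcal O}(t^{-2})$ rounds and returns $\tilde{\mathcal O}(t^{-p})$ variables.*

*Proof.* Let $t_0=t/(4d\Gamma^2)$. The routine Trace$(v,\ell)$ reports $v$ and, if $\ell>0$, continues as follows.

- Draw $U$ uniformly from $[0,1]$ and set $s=\max(U,t_0)$.
- Call Mechanism$(v,s/(8L))$. This gives estimates $\hat C_{vj}$ within $s/(4L)$ of $C_{vj}$.
- Call Trace$(j,\ell-1)$ for every $j$ with $\hat C_{vj}\ge s-s/(4L)$.

The procedure runs Trace$(v,L)$ independently $n_0=\lceil2L(1+Ld\Gamma)/t\rceil$ times and returns all reported variables.

*Cost.* An edge is followed only if $C_{vj}\ge(1-\frac1{2L})U$. Since $(1-\frac1{2L})^{L}\ge\frac12$, one run makes at most $2G_{vu}$ calls at $u$ in expectation. The mean of $s^{-2}$ is at most $2/t_0$, so the expected number of rounds is $\tilde{\mathcal O}(n_0\Gamma/t_0)=\tilde{\mathcal O}(t^{-2})$. By (3), the expected output size is at most
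$$\sum_u\min(1,2n_0G_{vu})\le(2n_0)^p\Gamma.$$

*Success.* Let $C'$ be $C$ with the entries below $t_0$ set to zero, and let $G^{(\ell)}=\sum_{r\le\ell}(C')^r$. Trace follows every edge with $C_{vj}\ge s$, an event of probability $C'_{vj}$. It suffices to study the process that follows exactly these edges.

We claim that from $(v,\ell)$ this process reaches $u$ with probability at least $G^{(\ell)}_{vu}/(1+\ell d\Gamma)$. This is clear if $\ell=0$ or $v=u$. For the step to $\ell+1$, condition on the set $F$ of parents followed. Using $1-\prod(1-x_j)\ge\sum x_j/(1+\sum x_j)$, the conditional probability of reaching $u$ is at least
$$\frac{\sum_{j\in F}G^{(\ell)}_{ju}}{1+\ell d\Gamma+\sum_{j\in F}G^{(\ell)}_{ju}}\ge\frac{\sum_{j\in F}G^{(\ell)}_{ju}}{1+(\ell+1)d\Gamma}.$$
Averaging over $F$ proves the claim.

It remains to compare $G^{(L)}$ with $G$. The matrix $G-G^{(\infty)}=G^{(\infty)}(C-C')G$ has row sums at most $\Gamma^2dt_0=t/4$. Also $CG\mathbf 1=G\mathbf 1-\mathbf 1\le(1-1/\Gamma)G\mathbf 1$, so $\sum_{r>L}C^r=C^{L+1}G$ has row sums at most $\Gamma e^{-L/\Gamma}\le t/4$. Hence $G_{vu}\ge t$ implies $G^{(L)}_{vu}\ge t/2$, and the probability that all $n_0$ runs miss $u$ is at most $e^{-L}$. □

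### 3.3 Proof of Theorem 2

*The covers.* Suppose a list is an $\eta$-cover for one of $\mathbb E$ and $\hat{\mathbb E}$, with $\eta\ge s_0$ and all thresholds at least $2s_0$. Halving its thresholds gives a $2\eta$-cover for the other, and multiplies the price by at most four.

Any list of price at most $16K\sigma^2/\epsilon^2$ satisfies $\sum(\sigma s)^{p-2}\le16K\epsilon^{-2}=s_0^{p-2}$. Consequently
$$\sigma s\ge s_0\ \text{ for every pair},\qquad\sum(\sigma s)^{-2}\le s_0^{-2}. \tag{5}$$
In particular, lists of price at most $4K\sigma^2/\epsilon^2$ have thresholds at least $2s_0$, and the halving rule applies to them. Applied to the cover of Lemma 4, it shows that the choice in step 2 is possible. Applied to the list chosen, it shows that $\mathcal C_\sigma$ is a $(4\epsilon/\sigma)$-cover for $\mathbb E$ satisfying (5).

*The number of rounds.* By (5) and Lemma 6, step 1 and the calls to Ancestors take $\tilde{\mathcal O}(s_0^{-2})=\tilde{\mathcal O}(\epsilon^{-4/(2-p)})$ rounds in expectation. Since $s^{-p}\le s^{p-2}$, the expected size of $J_\sigma$ is
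$$\tilde{\mathcal O}\Big(\sum(\sigma s)^{-p}\Big)=\tilde{\mathcal O}(\sigma^{2-p}\epsilon^{-2}).$$
Learning these mechanisms takes $\tilde{\mathcal O}(\sigma^{-p}\epsilon^{-2})=\tilde{\mathcal O}(\epsilon^{-2-p})$ rounds in expectation. This is within the bound, because $2+p\le4/(2-p)$.

*The accuracy.* Suppose all calls to Ancestors succeed. By (4), for $i\notin J_\sigma$ and $(g,s)\in\mathcal C_\sigma$,
$$|\mathbb E[(w_a-w_{a\setminus i})g]|\le\sigma s. \tag{6}$$
All weights lie in $[0,q^{-k}]$ and $s_0\le\sigma s$. So the true mechanisms satisfy (i) and (ii), and step 3 is possible.

Fix a non-empty $a$ on at most $k$ variables. Among its variables let $i$ have the largest error $\rho=\|\hat\pi_i-\pi_i\|_\infty$, and put
$$f=(\hat w_a-w_a)-(\hat w_{a\setminus i}-w_{a\setminus i}).$$
This function is local, and $\|f\|_\infty\le c\rho$ with $c=2kq^{-k-1}$. We claim $|\mathbb E[fY]|\le4c\epsilon$.

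This is immediate if $\rho\le\epsilon$. Otherwise take the scale $\sigma$ with $\sigma/2<\rho\le\sigma$. If $i$ were in $J_\sigma$, condition (i) would give $\rho\le\sigma/2$. So $i\notin J_\sigma$, and (ii) and (6) give
$$|\mathbb E[fg]|\le2q^{-k}\sigma s+q^{-k}s_0+\sigma s\le c\sigma s\quad\text{for all }(g,s)\in\mathcal C_\sigma.$$
The cover property, applied to $f/(c\sigma)$, proves the claim.

Removing the variables of $a$ one at a time gives $|\mathbb E[(\hat w_a-w_a)Y]|\le4ck\epsilon$. Therefore $|\hat\mu_a-\mu_a|\le4ck\epsilon+q^{-k}s_0=\mathcal O(\epsilon)$.

*Repetition.* Stop a run at ten times the bound on its expected length. It then contains $\tilde{\mathcal O}(\epsilon^{-4})$ batches and calls to Ancestors, each failing with probability at most $Ne^{-L}$. So a real run finishes with all its estimates accurate with probability at least $3/4$. With probability at least $1-\epsilon$, a majority of $\mathcal O(\log(1/\epsilon))$ independent runs do so, and then all the medians are accurate. Choosing $\epsilon$ so that the runs fit into $T-1$ rounds gives the bound on $r_T$. If no $\epsilon\le1/2$ fits, that bound is trivial. □

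## 4. Upper Bound on the Cumulative Regret

As in *Casual Bandits*, we can explore first and then commit.

**Algorithm 2** Trace and Commit

1. Compute the estimates of Theorem 2 with $k=1$ and $\epsilon=\min\{\frac12,T^{-(2-p)/(6-p)}\}$.
2. Play the action with the largest estimate in all remaining rounds.

**Theorem 7.** *On $\mathcal M_p(d,q,\Gamma)$, Algorithm 2 satisfies*
$$R_T\le\big(\Gamma\log(NT)\big)^{\mathcal O(1)}\,T^{4/(6-p)}.$$

For shallow graphs and forests this is $\tilde{\mathcal O}(T^{2/3})$. That is the dependence on $T$ stated in *Casual Bandits* for variables known to be independent.

*Proof.* Exploration has regret at most its length $\tilde{\mathcal O}(\epsilon^{-4/(2-p)})$. Each later round has expected regret $\mathcal O(\epsilon)$. □

## 5. Lower Bounds

For $p=0$ the exponent in Theorem 2 is optimal already for two-armed bandits. For $p>0$ we prove the following.

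**Theorem 8.** *Let $p\in(0,1]$, let $b\ge3$ be odd, and put $\gamma=p\log b/\log(1000b)$. There are $c,c'>0$, depending only on $b$ and $p$, such that for $N\ge T^{c'}$ every learner has a model in $\mathcal M_p(2b,1/4,17)$ with*
$$r_T\ge c\,T^{-1/2+\gamma/4}\qquad\text{and}\qquad R_T\ge c\,T^{1/2+\gamma/4}.$$

Since $\gamma\to p$ as $b\to\infty$, Theorem 2 is false with any better exponent. For every $p>0$, in-degree six already rules out the known-graph rate.

We will make many variables look like causes of the reward when only one is. Each impostor summarises many true causes through a tree of small in-degree. The difficulty is that the variables inside the tree would reveal which way it runs. We remove this evidence by annealing the tree slowly, so that its whole history can be generated in either direction.

Constants in the proof depend on $b$ and $p$. For $H\ge1$ set
$$\kappa=(1000b)^{-1/p},\qquad n=b^H,\qquad\delta=\kappa^{H+1},$$
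so that $n\delta\le1/1000$. For a multilinear polynomial $\psi=\sum c_Ax^A$, let $[\psi]=\sum|c_A|^p17^{|A|}$. This quantity is subadditive and submultiplicative. Call a mechanism *admissible* if it has at most $2b$ parents and $[\psi]\le1/2$. An admissible mechanism has $|\psi|\le1/2$. By induction in (2), a model built from admissible mechanisms lies in $\mathcal M_p(2b,1/4,17)$.

Take base variables $\xi,W_1,\dots,W_n$, and write $V_u=\xi W_u$.

**Lemma 9.** *For $\zeta\in(0,1)$ there is a set of $(n/\zeta)^{\mathcal O(1)}$ variables, called a gadget, with a distinguished member $Q$. It has two acyclic systems of admissible mechanisms, which may use the base variables as parents. The forward system generates the whole gadget. The backward system generates the rest of it from $Q$.*

*For every value of the base variables, the forward law is within total variation $\zeta$ of the law obtained by drawing $Q$ with mean $\delta\sum_uV_u$ and running the backward system.*

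*Proof.* **The tree.** Take a complete $b$-ary tree of height $H$ with root $o$. It has $n$ leaves and at most $2n$ vertices. Generate signs $z_v$ from the leaves upwards, where $z_v$ has conditional mean $\phi_v$. At leaf $u$ let $\phi_u=\kappa V_u$. At an internal vertex let $\phi_v$ be $\kappa$ times the sum of the $b$ signs immediately below it, which we call its inputs. The root has mean $\delta\sum V_u$.

For $x\in\{-1,0,1\}$ and $\lambda\in[0,1]$, define a law on the non-root signs by
$$\nu_\lambda^x(z)\propto\prod_v(1+\lambda z_v\phi_v),\qquad z_o=x,$$
where the product includes the root. Then $\nu_0^x$ is uniform and $\nu_1^0$ is the marginal law of the non-root signs. The laws $\nu_1^{\pm1}$ are their conditional laws given the root.

**Updates.** An update at $v\ne o$ resamples $z_v$ from $\nu_\lambda^x$ given the other signs. Let $v'$ be the vertex above $v$, and let $\Sigma$ be the sum of the other inputs of $v'$. The new sign has mean
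$$\frac{\alpha+\beta}{1+\alpha\beta},\qquad\alpha=\lambda\phi_v,\qquad\beta=\frac{\lambda\kappa z_{v'}}{1+\lambda\kappa z_{v'}\Sigma}.$$
This depends on at most $2b$ variables. We have $[\alpha]\le0.1$ and $[\lambda\kappa z_{v'}\Sigma]\le0.289$. Expanding geometric series gives $[\beta]\le0.1$, and then bounds $[\,\cdot\,]$ of the mean by $0.2/0.99$. So updates are admissible, and each takes either value with probability at least $1/4$.

**Mixing.** We define a sequence $\mathsf s(v)$ of updates below $v$, empty if $v$ is a leaf. Let $\mathsf i$ list the inputs of $v$, and let $\mathsf t$ concatenate their sequences. Put $\mathsf s(v)=(\mathsf i\mathsf t)^r\mathsf i$, where the constant $r$ satisfies $(1-4^{-b}/2)^r\le1/(2b)$.

Run two copies that agree at $v$, using the same uniform random numbers. We claim that after $\mathsf s(v)$ they agree everywhere below $v$, with probability at least $1-1/(2b)$. Each pass through $\mathsf i$ makes the inputs agree with probability at least $4^{-b}$. By induction, $\mathsf t$ then makes all their subtrees agree with probability at least $1/2$. Agreement below $v$ persists once reached, which proves the claim.

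The reversed sequence has the same form and obeys the same bound. Updates preserve $\nu_\lambda^x$. Hence repeating $\mathsf s(o)$ $\mathcal O(\log(1/\zeta'))$ times gives a sequence $\mathsf s$ that, run in either direction from any start, ends within $\zeta'$ of $\nu_\lambda^x$. Its length is $n^{\mathcal O(1)}\log(1/\zeta')$.

**Paths.** Fix $x$, and let $\tau=\lceil(4n/\zeta)^2\rceil$ and $\zeta'=\zeta/(8\tau)$.

- *Cooling* starts from a uniform state $z^0$. For $t=1,\dots,\tau$, it obtains $z^t$ from $z^{t-1}$ by running $\mathsf s$ with $\lambda=t/\tau$.
- *Heating* starts from a given $z^\tau$. For $t=\tau,\dots,1$, it obtains $z^{t-1}$ from $z^t$ by running $\mathsf s$ reversed, also with $\lambda=t/\tau$.

Record a path using one variable for each non-root vertex and each interval between its updates, including the first and last intervals. Cooling and heating are then two admissible acyclic systems on the same variables.

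We claim that cooling is within $\zeta/2$ of heating from $z^\tau\sim\nu_1^x$. By detailed balance, the two have the same conditional law given $(z^0,\dots,z^\tau)$. It suffices to compare the laws of these states. By the mixing bound they are within $\tau\zeta'=\zeta/8$ of, respectively,
$$\nu^x_0\otimes\nu^x_{1/\tau}\otimes\dots\otimes\nu^x_1\qquad\text{and}\qquad\nu^x_{1/\tau}\otimes\dots\otimes\nu^x_1\otimes\nu^x_1 .$$

The unnormalised log-weights at consecutive values of $\lambda$ differ by at most $2n/\tau$. By Hoeffding's lemma, the relative entropy between consecutive laws is at most $2n^2/\tau^2$. Pinsker's inequality bounds the distance between the two products by $n/\sqrt\tau\le\zeta/4$. This proves the claim.

**The gadget.** The gadget consists of $Q$ and two paths that share their state $z^\tau$. The first path has $x=0$ and the second has $x=Q$.

- The forward system cools the first path, draws $Q$ with mean $\phi_o(z^\tau)$, and heats the second.
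- The backward system takes $Q$, cools the second path, and heats the first.

Consider the law that draws $(Q,z^\tau)$ from the tree and heats both paths. The claim with $x=0$ puts the forward law within $\zeta/2$ of it. The claim with $x=Q$ does the same for the backward system, when $Q$ has mean $\delta\sum V_u$. □

*Proof of Theorem 8.* Choose the least $H\ge1$ with $\delta\le1/(12\sqrt T)$. Then $\delta=\Theta(T^{-1/2})$ and $n=\delta^{-\gamma}/b$. Attach $8T$ gadgets with $\zeta=1/(8T)$ to the same base variables. This takes $T^{\mathcal O(1)}$ variables, and any others are isolated fair signs. The reward is $Y=\mathbb 1\{\sum V_u>0\}$.

In model $0$ the base variables are independent fair signs and all gadgets run forward. Model $l\in\{1,\dots,8T\}$ differs in three ways: $Q_l$ is a fair sign with no parents, gadget $l$ runs backward, and each $W_u$ has conditional mean $\delta Q_l\xi$. All these mechanisms are admissible.

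*The gap.* In model $l$, every action outside gadget $l$ has mean $1/2$. Indeed, under $do(W_u=j)$ the sign $V_u=j\xi$ is fair and independent of the other $V_{u'}$. Other such actions leave the law of $V$ unchanged. In both cases $V$ and $-V$ have the same law, and $n$ is odd.

Under $do(Q_l=1)$ the $V_u$ are independent with mean $\delta$. For independent signs of mean $x\le\delta\le1/n$, the probability of a positive majority has derivative
$$\frac n2\binom{n-1}{(n-1)/2}\Big(\frac{1-x^2}4\Big)^{(n-1)/2}=\Omega(\sqrt n).$$
So $\mu^*-\frac12=\Omega(\delta\sqrt n)=\Omega(T^{-1/2+\gamma/4})$.

*The information.* Fix an action outside gadget $l$. In model $0$, replace gadget $l$ by the second law of Lemma 9. This changes the law of an observation by at most $\zeta$. The result differs from model $l$ only in the law of $(Q_l,\xi,W)$, since everything else has the same conditional law given these variables.

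Relative to the uniform law on their free coordinates, the two densities are
$$1+\delta\sum_uQ_lV_u\qquad\text{and}\qquad\prod_{u:\,W_u\text{ free}}(1+\delta Q_lV_u).$$
At most one base variable is fixed, so under that uniform law the $n$ signs $Q_lV_u$ are independent and fair. The first density is at least $1/2$. The $\chi^2$-divergence of the second from the first, and hence the relative entropy, is at most
$$2\big(\delta^2+(1+\delta^2)^n-1-n\delta^2\big)\le2(\delta^2+n^2\delta^4)\le4\delta^2.$$

*The regret.* The learner intervenes in at most $T$ gadgets. So for some $l$, the probability in model $0$ that it ever intervenes in gadget $l$ is at most $1/8$. Stop the learner when it first selects such an action. By coupling, the chain rule and Pinsker's inequality, the stopped histories in models $0$ and $l$ are within $T\zeta+\sqrt{2T}\,\delta\le1/4$ in total variation.

In model $l$ the learner therefore avoids gadget $l$ altogether with probability at least $5/8$. Every round has expected regret at least $\frac58(\mu^*-\frac12)$. □

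For shallow graphs the cumulative regret is limited by a different effect: the only informative action may be a bad one.

**Theorem 10.** *There are absolute constants $\Gamma$ and $c>0$ such that for $N\ge8T+2$ every learner has a model in $\mathcal M_0(2,1/6,\Gamma)$ with $R_T\ge cT^{2/3}$.*

*Proof.* Let $\delta=c_1T^{-1/3}\le1/4$. In model $0$, $\xi$ is a fair sign and $W$ has conditional mean $\xi/2$. The variables $Q_1,\dots,Q_{8T}$ have conditional mean $\delta\xi W$, and $Y=(1+\xi W)/2$. Model $l$ differs in that $Q_l$ has no parents and mean $\delta/2$, while $W$ has conditional mean
$$\xi\,\frac{1/2+\delta Q_l}{1+\delta Q_l/2}.$$
These models have depth two and conditional means in $[-2/3,2/3]$, so they lie in the class.

By Bayes' rule, models $0$ and $l$ give the same law under every action that sets neither $W$ nor $Q_l$. Such actions have mean reward $3/4$. Setting $W$ has mean reward $1/2$, and gives relative entropy $\mathcal O(\delta^2)$ between the two models. In model $l$, the action $do(Q_l=1)$ has mean at least $3/4+\delta/3$.

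If in model $0$ the learner sets $W$ at least $T^{2/3}$ times in expectation, its regret there is at least $T^{2/3}/4$. Otherwise choose $l$ such that in model $0$ it ever sets $Q_l$ with probability at most $1/8$, and stop it when it first does. The stopped histories have relative entropy $\mathcal O(c_1^2)$. For small $c_1$, with probability at least $1/2$ the learner never sets $Q_l$ in model $l$. Its regret there is at least $T\delta/6$. □

## 6. Discussion

Finite partial monitoring games have regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014). *Casual Bandits* points out that this classification ignores the dependence on the number of actions. Once that dependence must be polylogarithmic, other rates appear. For $p>2/3$ and large in-degree, Theorems 7 and 8 place the exponent strictly between $2/3$ and $1$.

The rate $T^{-1/2+p/4}$ also governs linear regression over an $\ell_p$-ball (Raskutti et al., 2011). Here, however, each mechanism has boundedly many parameters and the known-graph rate is $T^{-1/2}$. The loss comes from not knowing which way the edges point. The proof of Theorem 8 applies even if the learner is given the reward function and the list of possible models.

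Several ingredients have precedents. Kim et al. (2022) control errors against a whole class of candidate propensity weights. Varici et al. (2021) use the sparsity of the difference between observational and interventional laws in linear models, which is the principle behind Lemma 5. In Lemma 9, the comparison of forward and reversed annealing follows Crooks (1998) and Neal (2001). The recursive mixing argument is in the spirit of Berger et al. (2005), and the two paths echo the reversible computations of Bennett (1973).

## 7. Future Open Questions

- What is the exact exponent for each fixed in-degree, and what is the optimal cumulative regret for $p>0$?
- Can the uniform bound $q$ be replaced by a parameter like $m$, which allows some arbitrarily rare values? Our hidden factors are exponential in $d$ and $k$, and we have not optimised them.
- Can the same rate be achieved in polynomial time? Our bounds count rounds, and Algorithm 1 searches exhaustively for its covers and mechanisms.

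## 8. Conclusion

When causes are $\ell_p$-summable, a learner with no knowledge of the graph can evaluate every small intervention after touching a vanishing fraction of the variables. The optimal exponent of the simple regret moves linearly from $-1/2$ at $p=0$ to $-1/4$ at $p=1$.

## References

Anonymous. *Casual Bandits*. Preliminary manuscript.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

Bennett, C. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131, 2005.

Crooks, G. Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *Journal of Statistical Physics*, 90, 1998.

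Dobrushin, R. Prescribing a system of random variables by conditional distributions. *Theory of Probability and its Applications*, 15, 1970.

Feng, S., Xiong, N., and Chen, W. Combinatorial causal bandits without graph skeleton. arXiv:2301.13392, 2023.

Heidari, M. and Khardon, R. Learning DNF through generalized Fourier representations. *COLT*, 2025.

Kim, M., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 119, 2022.

Konobeev, M., Etesami, J., and Kiyavash, N. Causal bandits without graph learning. arXiv:2301.11401, 2023.

Lattimore, F., Lattimore, T., and Reid, M. Causal bandits: learning good interventions via causal inference. *NIPS*, 2016.

Lu, Y., Meisami, A., and Tewari, A. Causal bandits with unknown graph structure. *NeurIPS*, 2021.

Maiti, A., Nair, V., and Sinha, G. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. arXiv:2107.02772, 2021.

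Malek, A., Aglietti, V., and Chiappa, S. Additive causal bandits with unknown graph. arXiv:2306.07858, 2023.

Neal, R. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

Pearl, J. *Causality: Models, Reasoning and Inference*. Cambridge University Press, 2000.

Raskutti, G., Wainwright, M., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.

Shahverdikondori, M., Etesami, J., and Kiyavash, N. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.

Varici, B., Shanmugam, K., Sattigeri, P., and Tajer, A. Scalable intervention target estimation in linear models. arXiv:2111.07512, 2021.

Yan, Z. and Tajer, A. Linear causal bandits: unknown graph and soft interventions. arXiv:2411.02383, 2024.
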